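# Is it worth aiming an audit at a model that cannot fit the data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulation-proof audit limits how far a platform can move its demographic parity while keeping the answers it gave to the auditor. Godinot, Le Merrer, Trédan, Penzo and Taïani proved that no audit beats random sampling when the hypothesis class contains all $2^n$ labelings of the $n$ inputs. For that class, every audit of realistic size is almost useless.

We show that random sampling remains optimal, up to a factor $1+o(1)$, for standard models with as few as $\operatorname{polylog} n$ bits of parameters, at budgets where audits are informative. Consider sufficiently wide and deep quantized ReLU networks with $b$ bits of parameters, and a budget $s\ge b$ that is small compared with both protected groups. The best worst-case guarantee of any audit, active or not, is $(1\pm o(1))\,2(1-4^{-b/s})$, and random sampling attains it. This determines the query complexity of auditing these networks, including its leading constant. The proof rests on a bound for individual audit sets that contains the theorem of Godinot et al. as a special case. For decision trees, we prove that random sampling is optimal up to a constant factor.

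## I. Introduction

A regulator who checks a decision system through an API sees only a small part of its behavior. The platform may later deploy another model that gives the same answers on the audited inputs. Yan and Zhang [1] proposed to judge an audit by how much room it leaves for such a replacement, and designed active audits that use the platform's hypothesis class to reduce this room. These audits are expensive to run, so it matters whether they improve on a random sample.

*Threat model.* We use the model of [1], [2]. The platform announces a class $\mathcal H$ and serves some $h\in\mathcal H$. The auditor, who knows the input distribution and the sensitive attribute, queries $h$ on a set $S$ of at most $s$ points. The platform may then move to any member of $\mathcal H$ that agrees with $h$ on $S$. The *diameter* of the audit is the largest difference in demographic parity between two such members.

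*Problem.* The main theorem of Godinot et al. [2, Theorem 1] computes the diameter when $\mathcal H$ contains every labeling of the $n$ inputs. The answer depends only on how many points of each group were queried, so aiming the queries is pointless. However, such a class needs $n$ bits of parameters. A network with a billion weights and a hundred binary features is very far from this regime. We ask what happens for classes that are small enough to be audited successfully.

*Contributions.*

1. We bound the diameter of every audit set from below in terms of the number of bits that the class has to spare (Theorem 1). With unlimited spare bits, the bound becomes the identity of [2].

2. For quantized ReLU networks with $b$ bits of parameters, we match this bound up to a factor $1+o(1)$ (Theorem 2). For $s\ge b$, the optimal worst-case diameter is asymptotic to $2(1-4^{-b/s})$, and random sampling attains it. The number of queries needed to reach diameter $\epsilon$ is therefore (Corollary 1)
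$$(1\pm o(1))\,\frac{2b}{\log_2\frac{2}{2-\epsilon}}.$$
For any fixed relative error, $b=O(\log^4 n)$ bits are enough on the Boolean cube.

3. We compute how much aiming gains when $s<b$ or when the served model is visibly unfair (Lemma 2). We also show that it gains only a constant factor on decision trees (Theorem 3).

## II. Audits and their diameter

### A. Notations

The input space is a set $\mathcal X\subseteq\{0,1\}^d$ of size $n$. One of the $d$ bits is the sensitive attribute $x_A$. Let $P_0$ and $P_1$ be arbitrary distributions on the groups $\{x_A=0\}$ and $\{x_A=1\}$, and put
$$\nu=P_0+P_1,\qquad \rho=\max_x\nu(\{x\}).$$
In [2] both distributions are uniform, and then $1/\rho$ is the size of the smaller group.

The demographic parity of $h$ is $\mu(h)=P_1(h=1)-P_0(h=1)$. The version space $\mathcal H(h,S)$ consists of the members of $\mathcal H$ that agree with $h$ on $S$, and
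$$\operatorname{diam}(h,S)=\max_{f,g\in\mathcal H(h,S)}\big(\mu(f)-\mu(g)\big).$$

A model $h$ splits $\mathcal X$ into two *sides*, $U^+=\{x:h(x)\ne x_A\}$ and $U^-=\{x:h(x)=x_A\}$. Flipping the label of a point $x\in U^\pm$ changes $\mu$ by $\pm\nu(\{x\})$, and $\nu(U^\pm)=1\mp\mu(h)$.

Our bounds use the functions
$$\psi_b(t)=1-2^{-b/t}\quad(\text{with }\psi_b(0)=1),\qquad \Delta_b(s)=2\big(1-4^{-b/s}\big),$$
$$\Phi_b(s,m)=\min_{t\in\{0,\dots,s\}}\big[(1-m)\,\psi_b(t)+(1+m)\,\psi_b(s-t)\big],$$
where $b>0$, $m\in[-1,1]$ and the budget $s$ is a positive integer. The function $\psi_b(t)$ is nondecreasing in $b$ and nonincreasing in $t$. Concavity of $v\mapsto1-2^{-v}$ gives
$$\psi_{cb}(t)\ge c\,\psi_b(t)\qquad(0<c\le1).\tag{1}$$

### B. What is the best an auditor can do?

Define
$$\operatorname{opt}(h,s)=\min_{|S|\le s}\operatorname{diam}(h,S).$$
This is the guarantee of an auditor who is told $h$ in advance. A lower bound on it applies to every run of every adaptive randomized audit.

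As in [2], $\operatorname{Cost}_\epsilon(\mathcal H)$ is the least budget with which a deterministic adaptive audit reaches diameter below $\epsilon$ for every $h$. Reporting $\mu(g)$ for any consistent $g$ then estimates $\mu(h)$ within $\epsilon$.

The *random audit* draws $s$ independent points from $\nu/2$. It uses no knowledge of $\mathcal H$.

### C. Comparison with earlier guarantees

| Class | Bits needed | Diameter left by the best audit | Random sampling is |
|---|---|---|---|
| All labelings [2] | $n$ | $2-P_0(S)-P_1(S)$ | optimal |
| Quantized networks, $b\le s\ll1/\rho$ (Theorem 2) | $\operatorname{polylog}n$ on the cube | $(1\pm o(1))\,2(1-4^{-b/s})$ | optimal up to $1+o(1)$ |
| Trees with $L$ leaves (Theorem 3) | $O(L\log d)$ | $\Theta(\min\{1,L\log d/s\})$ | optimal up to a constant |

Godinot et al. also treat two smaller classes. For dictionaries, their conclusion holds once the memory covers the unaudited part of each group. For classes with benign overfitting, they give a lower bound [2, Corollary 1] that is at most zero whenever $S$ covers the same fraction of both groups. Neither result settles our question.

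## III. The optimality of random audits at low capacity

A model with $b$ bits cannot memorize an arbitrary audit set of size $s\gg b$. **Can the auditor exploit this by choosing a set that is especially hard to work around?** We first bound what random sampling achieves. We then show that the platform can do essentially as well against any set as against a random one. Complete proofs are in the Appendix.

### A. What every class with $b$ bits concedes

The upper bounds are instances of the Occam argument [3].

**Proposition 1 (Occam bounds).** *Let $|\mathcal H|\le2^b$.*

*(a) For every $b'\ge b$, with probability at least $1-\frac12 4^{\,b-b'}$, the random audit satisfies $\operatorname{diam}(h,S)\le\Delta_{b'}(s)$ for all $h\in\mathcal H$ simultaneously.*

*(b) For every $h\in\mathcal H$, we have $\operatorname{opt}(h,s)\le\Phi_b(s,\mu(h))$.*

*Proof sketch.* For (a), take a union bound over pairs of hypotheses. For (b), sample the two sides of $h$ separately and take a union bound over single hypotheses. See Appendix A.

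### B. Hypothesis classes with spare bits

The platform does not need to remember $S$. It only needs to describe a large region that misses $S$, inside which it is free to change its answers. We describe such regions with a hashed table, in the manner of approximate membership filters [4]–[6].

Fix a *slack* $\gamma\in(0,1/20]$ and an alphabet $\mathcal W\subset\mathbb R$ of finite size $K\ge2$ containing $0$. Put
$$k=\lceil\gamma^{-4}\rceil,\qquad \kappa=k\log_2K,\qquad r=\lceil\log_2(\kappa/\gamma^2)\rceil,\qquad J=\lceil16/\gamma\rceil.$$
A *word* is an element of $\mathcal W^k$. The injective map $\operatorname{enc}:\mathcal W^k\to\mathbb F_2^{k(K-1)}$ records, for each symbol, which of the $K-1$ smallest elements of $\mathcal W$ it exceeds. A *format* is a set of addresses $I\subseteq\mathbb F_2^a$ with $|I|\ge2^a/16$. Its *size* is $|I|\kappa$ bits.

**Definition 1 (Filter).** A filter in format $I$ has three parts.

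- The *hash* is an affine map $Q:\mathbb F_2^d\to\mathbb F_2^j\times(\mathbb F_2^a)^J\times\mathbb F_2^r$, where $0\le j\le\log_2n$. If the first $j$ bits of $Q(x)$ vanish and one of the $J$ middle blocks lies in $I$, the *address* $\alpha(x)$ is the first such block. Otherwise $\alpha(x)=\bot$. The last block is the *tag* $\tau(x)$.
- The *decoder* is a set $V\subseteq\mathbb F_2^r$ together with an affine map $E_\tau:\mathbb F_2^{k(K-1)}\to\mathbb F_2^r$ for each tag $\tau$.
- The *table* is a map $T:I\to\mathcal W^k$.

The filter *releases* the set
$$F=\big\{x\in\mathcal X:\ \alpha(x)\neq\bot,\ \ T(\alpha(x))\ne0,\ \ E_{\tau(x)}\big(\operatorname{enc}T(\alpha(x))\big)\in V\big\}.$$

**Lemma 1 (Avoiding any set).** *Fix a format of size $b$ and a set $Z\subseteq\mathcal X$. There is a random filter in this format such that $F\cap Z=\emptyset$ always, and*
$$\Pr[x\in F]\ge(1-8\gamma)\,\psi_b(|Z|)\qquad\text{for every }x\in\mathcal X\setminus Z.$$

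*Proof sketch.* A random hash spreads $Z$ almost evenly over the addresses, whatever its structure. At each address we store a word under which no point of $Z$ is released. When $|Z|\gg b$, the first $j$ hash bits restrict the filter to a region containing only $O(b/\gamma)$ points of $Z$ on average. See Appendix B.

Let $h_F^+$ equal $x_A$ on $F$ and $h$ elsewhere. Let $h_F^-$ equal $1-x_A$ on $F$ and $h$ elsewhere.

**Definition 2 (Spare bits).** The class $\mathcal H$ has *$b$ spare bits at $h$, with slack $\gamma$,* if there are an alphabet and a format of size at least $b$ such that $h_F^+,h_F^-\in\mathcal H$ for every filter in that format.

**Theorem 1 (Diameter from spare bits).** *Suppose that $\mathcal H$ has $b$ spare bits at $h$, with slack $\gamma$. For every $S\subseteq\mathcal X$,*
$$\operatorname{diam}(h,S)\ \ge\ (1-8\gamma)\sum_{U\in\{U^+,U^-\}}\nu(U\setminus S)\,\psi_b(|U\cap S|).\tag{2}$$
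*Consequently, $\operatorname{opt}(h,s)\ge(1-8\gamma)(1-\rho s)\,\Phi_b(s,\mu(h))$.*

*Proof sketch.* To raise $\mu$, the platform only has to avoid $S\cap U^+$. To lower $\mu$, it only has to avoid $S\cap U^-$. These are two different models, so each can use all $b$ bits. See Appendix C.

The class of all labelings has $b$ spare bits for every $b$ and every slack. Letting $b\to\infty$ and $\gamma\to0$ in (2) gives
$$\operatorname{diam}(h,S)\ge\nu(\mathcal X\setminus S)=2-P_0(S)-P_1(S).$$
The reverse inequality holds for every class, so this recovers [2, Theorem 1].

### C. How should the budget be split?

Theorem 1 leaves the auditor one meaningful choice: how many queries to place on each side.

**Lemma 2 (Splitting the budget).** *Let $y=2^{-b/s}$.*

*(a) We have $\Phi_b(s,m)\ge(1-|m|)\min\{2-2y^2,\ 2-y\}$, with equality if $m=0$ and $s$ is even. The minimum equals $\Delta_b(s)=2-2y^2$ exactly when $s\ge b$.*

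*(b) For every $m$, we have $\Phi_b(s,m)\ge2\psi_b(s)=\Delta_b(2s)$.*

*(c) Fix $m\in(-1,1)$. If $b\ge1$ and $s/b\to\infty$, then $\Phi_b(s,m)/\Delta_b(s)\to\frac12\big(1+\sqrt{1-m^2}\big)$.*

*Proof sketch.* The function $\psi_b$ is not convex, so (a) does not follow from Jensen's inequality. It reduces to $2^{-\sigma}+2^{-1/\sigma}\le1$ for $\sigma>0$. See Appendix D.

For a fair model, the best split changes at $s=b$. Above this budget it is even, as in a random sample. Below it, all queries should go to one side. This improves on $\Delta_b(s)$ by a factor of at most
$$\max_{0\le y\le1/2}\frac{2-2y^2}{2-y}=8-4\sqrt3<1.072,$$
and the resulting value still exceeds $3/2$.

For an unfair model, (b) says that doubling the random budget makes up for any split. By (c), at large budgets and $\mu(h)=0.2$, the best split gains about one percent.

### D. Putting the pieces together: neural networks

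**Definition 3 (Quantized networks).** Let $\mathcal W\subset\mathbb R$ be finite and contain $-1,0,1$. The class $\mathcal N(w,D)$ consists of the classifiers on $\mathcal X$ computed by fully connected ReLU networks with $D$ hidden layers of width $w$, with all weights and biases in $\mathcal W$. The label is $1$ when the affine output is positive. There are
$$N=(d+1)w+(D-1)w(w+1)+w+1$$
parameters, so $|\mathcal N(w,D)|\le2^b$ for $b=N\log_2|\mathcal W|$.

A model *occupies a fraction $\theta$* of this architecture if it is computed by such a network of width at most $\theta w$ and depth at most $D-2$. Constant models occupy the fraction $0$.

A small $\theta$ describes an overparametrized platform, which declares a much larger architecture than the model it serves requires.

**Lemma 3 (Networks have spare bits).** *There is a constant $C_0$, depending only on $\mathcal W$, with the following property. Let $\gamma\in(0,1/20]$, $D\ge C_0/\gamma$ and $w\ge C_0\gamma^{-13}d\log_2(nN)$. If $h$ occupies a fraction $\theta\le1/2$, then $\mathcal N(w,D)$ has $(1-\theta)^2(1-11\gamma)\,b$ spare bits at $h$, with slack $\gamma$.*

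*Proof sketch.* The weights between the unused neurons hold the table. A narrow control circuit computes the address, activates one neuron, and reads $k$ of its outgoing weights. Each input reads a single layer, so almost all layers can store data without interfering. See Appendix E.

**Theorem 2 (No need to aim at low capacity).** *There is a constant $C$, depending only on $\mathcal W$, with the following property. Let $0<\eta\le1/10$ and $\mathcal H=\mathcal N(w,D)$, where*
$$D\ge C/\eta,\qquad w\ge C\eta^{-13}\,d\log_2(nN).$$
*Let $h$ occupy a fraction $\theta\le1/2$, and put $\xi=(1-\eta)(1-\theta)^2(1-\rho s)$.*

*(a) For every budget $s$,*
$$\xi\,\Phi_b(s,\mu(h))\ \le\ \operatorname{opt}(h,s)\ \le\ \Phi_b(s,\mu(h)).$$

*(b) If $s\ge b$, every audit set $S$ with $|S|\le s$ satisfies*
$$\operatorname{diam}(h,S)\ \ge\ \xi\,(1-|\mu(h)|)\cdot2\big(1-4^{-b/s}\big).$$
*With probability at least $1-4^{-\eta b}$, the random audit satisfies*
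$$\max_{g\in\mathcal H}\operatorname{diam}(g,S)\ \le\ (1+\eta)\cdot2\big(1-4^{-b/s}\big).$$

*Proof.* Take $\gamma=\eta/20$. Lemma 3, Theorem 1 and (1) give the lower bound in (a), because $(1-8\gamma)(1-11\gamma)\ge1-\eta$. (The bound is trivial if $\rho s>1$.) The upper bound is Proposition 1(b). Lemma 2(a) then gives the first claim of (b). The second is Proposition 1(a) with $b'=(1+\eta)b$, together with (1). ∎

**Corollary 1 (The query complexity).** *Let $\mathcal H$ be as in Theorem 2 and let $0<\epsilon\le1$. Put $s^*=2b/\log_2\frac{2}{2-\epsilon}$, and assume $\rho s^*\le\eta$. Then*
$$(1-6\eta)\,s^*\ \le\ \operatorname{Cost}_\epsilon(\mathcal H)\ \le\ s^*+1.$$
*The lower bound also holds for randomized audits with any positive success probability. The random audit with $\lfloor(1+\eta)s^*\rfloor+1$ queries succeeds for all $h$ with probability at least $1-4^{-\eta b}$.*

The proof is in Appendix F. As $\epsilon\to0$, we have $s^*\sim(4\ln2)\,b/\epsilon$.

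On the uniform cube, $\rho=2/n$. For fixed $\eta$, the hypotheses on the architecture can be met with constant depth and $w=O(d^2)$, so that $b=O(\log^4n)$. Such a class shatters no set of more than $O(\log^4 n)$ points. Even so, **when an overparametrized platform serves a fair model and $b\le s\ll n$, an auditor who knows that model in advance gains almost nothing over random sampling.**

Proposition 1 applies to every class with at most $2^b$ members. In this regime, quantized networks are therefore asymptotically the hardest of all such classes to audit.

### E. Decision trees

Trees are central to the experiments of [2]. Let $\mathcal T_L$ be the class of decision trees with at most $L$ leaves, where each internal node tests one input bit.

**Theorem 3 (Trees).** *Let $\mathcal X=\{0,1\}^d$ with uniform $P_0,P_1$, and let $\mathcal H=\mathcal T_L$. Assume $d\ge16$, $\max\{L,s\}\le2^{d/4}$ and $L\ge8\log_2(8s)$. For every $h$ with at most $L/4$ leaves,*
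$$\operatorname{opt}(h,s)\ge\tfrac1{768}\min\{1,\ L\log_2d/s\}.$$
*With probability at least $1-d^{-L}$, the random audit has diameter at most $9\min\{1,L\log_2d/s\}$ for every model in $\mathcal T_L$.*

*Proof sketch.* Cut the cube into cells that typically contain $O(\log d)$ audit points. In such a cell, two features agree on all audit points. The half of the cell where they differ can be relabeled with a constant number of leaves. See Appendix G.

## IV. Related work

*Manipulation-proof auditing.* Yan and Zhang [1] introduced the framework. They bounded $\operatorname{Cost}_\epsilon$ by $O(\epsilon^{-2}\log|\mathcal H|)$ and by a quantity involving the disagreement coefficient, and showed that it is hard to approximate in general. Their analysis already uses a union bound over pairs. The closest work to ours is [2], whose extremal hypotheses are our $h_F^\pm$ with $F=\mathcal X\setminus S$. Verma, Manisha and Gujar [7] bound the one-sided manipulation of a platform with unrestricted capacity, and also split the inputs by attribute and prediction. To our knowledge, no earlier work determines the leading constant of the manipulation-proof query complexity of neural networks.

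*Other audit models.* Ajarra and Basu give distribution-free bounds for audits under model updates [8] and for audits with cross-group queries [9]. Our bounds concern a given distribution and a given served model. Other work strengthens the auditor with prior knowledge [10] or with an oblivious protocol [11]. Our lower bounds assume that the platform knows the audit set.

*Filters and succinct circuits.* Approximate membership filters go back to Bloom [4]. Their optimal space, $\log_2(1/p)$ bits per key at false-positive rate $p$, is classical [5], [6]. Lemma 1 achieves this rate with $p=2^{-b/|Z|}$. We need it for $p$ arbitrarily close to $1$, with small relative error in $1-p$ and a constant-depth decoder. Searching for a seed in each hash bucket is a known technique [12]. Related trade-offs between circuit size and approximation were studied by Pippenger [13] and by Andreev, Clementi and Rolim [14].

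*Memorization by networks.* Storing data in the weights and retrieving it with a small subnetwork is standard in work on memorization [15], [16]. Lemma 3 is a construction of this kind. We prove it in full because any constant-factor loss would weaken Theorem 2.

## V. Conclusion and discussion

The optimality of random audits does not require a model that fits all the data. For quantized networks it already holds at polylogarithmic capacity, and a guarantee of $\epsilon$ costs about $2.8/\epsilon$ queries per declared bit when $\epsilon$ is small. A regulator can lower this cost by constraining the declared architecture, but hardly at all by choosing better queries.

The lower bounds have limits. They require the sensitive attribute to be an input and the served model to leave part of the architecture unused. They are sharp only when $\rho s$ is small. The width requirement is polynomial in $1/\eta$ but large, and activations are computed exactly. We leave open the sharp constants for trees and for audits that cover a constant fraction of the inputs.

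## References

[1] T. Yan and C. Zhang, "Active fairness auditing," ICML, 2022.

[2] A. Godinot, E. Le Merrer, G. Trédan, C. Penzo and F. Taïani, "Under manipulations, are some AI models harder to audit?" arXiv:2402.09043, 2024.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, "Occam's razor," Information Processing Letters, 1987.

[4] B. Bloom, "Space/time trade-offs in hash coding with allowable errors," Communications of the ACM, 1970.

[5] L. Carter, R. Floyd, J. Gill, G. Markowsky and M. Wegman, "Exact and approximate membership testers," STOC, 1978.

[6] M. Dietzfelbinger and R. Pagh, "Succinct data structures for retrieval and approximate membership," ICALP, 2008.

[7] R. Verma, P. Manisha and S. Gujar, "Fairness auditing: Lower bounds on company manipulation," arXiv:2608.00568, 2026.

[8] A. Ajarra and D. Basu, "Auditing fairness under model updates: Fundamental complexity and property-preserving updates," arXiv:2601.05909, 2026.

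[9] A. Ajarra and D. Basu, "Efficient active auditing of multi-group fairness with bias probes," arXiv:2609.40034, 2026.

[10] J. Garcia Bourrée et al., "Robust ML auditing using prior knowledge," ICML, 2025.

[11] A. Godinot, S. Azogagh, J. Ferry and S. Gambs, "Manipulation-proof oblivious audits against deceptive model providers," arXiv:2608.04365, 2026.

[12] D. Belazzougui, F. Botelho and M. Dietzfelbinger, "Hash, displace, and compress," ESA, 2009.

[13] N. Pippenger, "Information theory and the complexity of Boolean functions," Mathematical Systems Theory, 1977.

[14] A. Andreev, A. Clementi and J. Rolim, "Optimal bounds for the approximation of Boolean functions and some applications," Theoretical Computer Science, 1997.

[15] C. Yun, S. Sra and A. Jadbabaie, "Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity," NeurIPS, 2019.

[16] G. Vardi, G. Yehudai and O. Shamir, "On the optimal memorization power of ReLU neural networks," ICLR, 2022.

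## Appendix

### A. Proof of Proposition 1

(a) Suppose $\mu(f)-\mu(g)>\Delta_{b'}(s)$. The set $Y=\{f\ne g\}$ then has $\nu(Y)/2>1-4^{-b'/s}$. The random audit misses it with probability $(1-\nu(Y)/2)^s\le4^{-b'}$. There are at most $4^b/2$ such pairs. If all of them are separated, every version space has diameter at most $\Delta_{b'}(s)$.

The same proof covers the sampler of [2] with $s/2$ points per group. Its probability of missing $Y$ is at most
$$(1-P_0(Y))^{s/2}(1-P_1(Y))^{s/2}\le(1-\nu(Y)/2)^s.$$

(b) Fix $t\in\{0,\dots,s\}$. We claim that some set of at most $t$ points forces every consistent $g$ to satisfy
$$\nu(U^+\cap\{g\ne h\})\le\nu(U^+)\,\psi_b(t).$$
This is trivial if $t=0$ or $\nu(U^+)=0$. Otherwise, draw $t$ independent points from $\nu$ conditioned on $U^+$. A hypothesis that violates the inequality stays consistent with probability strictly less than $2^{-b}$. Hence some draw eliminates all such hypotheses.

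For this draw, every consistent $g$ has $\mu(g)-\mu(h)\le(1-\mu(h))\psi_b(t)$. In the same way, $s-t$ points of $U^-$ ensure $\mu(h)-\mu(g)\le(1+\mu(h))\psi_b(s-t)$. Add the two bounds and minimize over $t$. ∎

### B. Proof of Lemma 1

**Step 1: Choose the parameters.** Let $t=\max\{|Z|,\gamma b\}$. Let $j\ge0$ be the least integer such that $u:=2^jb/t\ge\gamma$.

If $j=0$, then $u\le1/\gamma$. If $j\ge1$, then $u<2\gamma$, $t=|Z|$ and $2^j<2\gamma|Z|/b\le n$. So $j$ is admissible and $\gamma\le u\le1/\gamma$. Put
$$\lambda=\frac{2^{-j}t}{|I|}=\frac\kappa u\in[\gamma\kappa,\ \kappa/\gamma].$$

We claim that
$$2^{-j}(1-2^{-u})\ge(1-\gamma)\,\psi_b(|Z|).\tag{3}$$

- If $j=0$ and $t=|Z|$, the left side equals $\psi_b(|Z|)$.
- If $j=0$ and $t=\gamma b$, it equals $1-2^{-1/\gamma}\ge1-\gamma$.
- If $j\ge1$, then $u<2\gamma$ gives $1-2^{-u}\ge(1-\gamma)u\ln2$. Moreover, $2^{-j}u\ln2=b\ln2/|Z|\ge\psi_b(|Z|)$.

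Let $q^*=1-2^{-(1-2\gamma)u}$. Then $q^*\ge1-2^{-\gamma/2}\ge\gamma/4$, so $2^{-r}\le\gamma^2/\kappa\le\gamma q^*$. We can therefore fix $V$ with density $q=|V|/2^r\in[(1-\gamma)q^*,q^*]$. By concavity,
$$q\ge(1-3\gamma)(1-2^{-u}).\tag{4}$$

**Step 2: Build the filter.** Choose $Q$ and all the $E_\tau$ independently and uniformly among affine maps. Any three distinct vectors over $\mathbb F_2$ are affinely independent. Each of these maps therefore takes uniform, 3-wise independent values.

Call a nonzero word $\omega$ *safe* for an address $i$ if $E_{\tau(z)}(\operatorname{enc}\omega)\notin V$ for every $z\in Z$ with $\alpha(z)=i$. Let $T(i)$ be the first safe word in a fixed order, or the zero word if there is none. Then $F\cap Z=\emptyset$.

**Step 3: Bound the failure events.** By symmetry, a point receives any given address with probability at most $2^{-j}/|I|$. Fix $x\notin Z$. We have
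$$\Pr[\alpha(x)\ne\bot]\ge2^{-j}\big(1-(15/16)^J\big)\ge(1-\gamma)2^{-j}.$$
Condition on a value of $Q(x)$ with $\alpha(x)=i\in I$. The values $Q(z)$ for $z\in Z$ remain uniform and pairwise independent. Let $Z_i=\{z\in Z:\alpha(z)=i\}$. Three things can go wrong.

*Overload: $|Z_i|>(1+\gamma)\lambda$.* The mean and variance of $|Z_i|$ are at most $\lambda$. By Chebyshev's inequality, overload has probability at most $1/(\gamma^2\lambda)\le1/(\gamma^3\kappa)\le\gamma$.

*Collision: some $z\in Z_i$ has $\tau(z)=\tau(x)$.* This has probability at most $\lambda2^{-r}\le\gamma$.

*No safe word.* Fix any $Q$ without overload. The maps $E_\tau$ of distinct tags are independent, so every nonzero word is safe for $i$ with the same probability
$$p\ge(1-q^*)^{(1+\gamma)\lambda}=2^{-(1-2\gamma)(1+\gamma)\kappa}\ge2^{-(1-\gamma)\kappa}.$$
Since $\operatorname{enc}$ is injective, these events are pairwise independent over the $2^\kappa-1$ nonzero words. By Chebyshev's inequality, none of them occurs with probability at most
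$$\frac1{(2^\kappa-1)p}\le2^{1-\gamma\kappa}\le\gamma.$$

**Step 4: Conclude.** Fix $Q$ without overload or collision. The word $T(i)$ depends only on maps $E_\tau$ with $\tau\ne\tau(x)$. Given $T(i)\ne0$, the point $x$ is thus released with probability exactly $q$. Using (4) and then (3),
$$\Pr[x\in F]\ge(1-\gamma)2^{-j}(1-3\gamma)\,q\ge(1-\gamma)^2(1-3\gamma)^2\,\psi_b(|Z|)\ge(1-8\gamma)\,\psi_b(|Z|).\qquad∎$$

### C. Proof of Theorem 1

**Step 1: Move $\mu$ in both directions.** Apply Lemma 1 with $Z=S\cap U^+$ and the format given by Definition 2. The model $h_F^+$ differs from $h$ exactly on $F\cap U^+$, which misses $S$. Hence $h_F^+\in\mathcal H(h,S)$, and
$$\mathbb E\big[\mu(h_F^+)-\mu(h)\big]=\mathbb E\,\nu(F\cap U^+)\ge(1-8\gamma)\,\nu(U^+\setminus S)\,\psi_b(|U^+\cap S|).$$
Some filter achieves at least this expectation. The same argument with $Z=S\cap U^-$ and $h_F^-$ lowers $\mu$ by the corresponding amount. Adding the two changes gives (2).

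**Step 2: Account for the audited mass.** Let $|S|\le s$ and $t^\pm=|S\cap U^\pm|$. Since $t^-\le s-t^+$,
$$\nu(U^+)\psi_b(t^+)+\nu(U^-)\psi_b(t^-)\ge\Phi_b(s,\mu(h)).$$
By (1), $t\,\psi_b(t)\le s\,\psi_b(s)$ for $t\le s$. Together with Lemma 2(b), this gives
$$\sum_\pm\nu(U^\pm\cap S)\,\psi_b(t^\pm)\le\rho\sum_\pm t^\pm\psi_b(t^\pm)\le2\rho s\,\psi_b(s)\le\rho s\,\Phi_b(s,\mu(h)).$$
The sum in (2) is therefore at least $(1-\rho s)\Phi_b(s,\mu(h))$. ∎

### D. Proof of Lemma 2

**Step 1: An elementary inequality.** The function $f(z)=\ln z\,\ln(1-z)$ on $(0,1)$ is symmetric about $1/2$, and
$$z(1-z)f'(z)=(1-z)\ln(1-z)-z\ln z.$$
The right side is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. Hence $f(z)\le f(1/2)=(\ln2)^2$. Taking $z=2^{-\sigma}$ gives $\log_2\frac1{1-z}\le1/\sigma$, that is,
$$2^{-\sigma}+2^{-1/\sigma}\le1\qquad(\sigma>0).$$

For $y\le1/2$, monotonicity now gives $y^\sigma+y^{1/\sigma}\le1$. For $y=2^{-c}$ with $0<c\le1$, concavity of $z\mapsto z^c$ gives $y^\sigma+y^{1/\sigma}\le2(1/2)^c=2y$.

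**Step 2: Part (a).** For $0<t<s$, put $\sigma=(s-t)/t$. Then
$$\psi_b(t)+\psi_b(s-t)=2-y\,(y^\sigma+y^{1/\sigma})\ge2-\max\{y,2y^2\}.$$
The sum equals $2-y$ at $t\in\{0,s\}$, and $2-2y^2$ at $t=s/2$. Both coefficients $1\pm m$ are at least $1-|m|$. Finally, $2y^2\ge y$ holds exactly when $s\ge b$.

**Step 3: Parts (b) and (c).** Part (b) holds because $\psi_b(t)$ and $\psi_b(s-t)$ are both at least $\psi_b(s)$.

For (c), let $\beta=b\ln2$ and $R=(\sqrt{1-m}+\sqrt{1+m})^2=2+2\sqrt{1-m^2}$. We have
$$\frac{\beta}{t+\beta}\le\psi_b(t)\le\frac\beta t.$$
The left inequality and Cauchy–Schwarz give $\Phi_b(s,m)\ge\beta R/(s+2\beta)$. The right inequality, at the integer nearest to $s\sqrt{(1-m)/R}$, gives $\Phi_b(s,m)\le(1+o(1))\beta R/s$. Since $\Delta_b(s)\sim4\beta/s$, the ratio tends to $R/4$. ∎

### E. Proof of Lemma 3

We use $\mathcal W$ as the alphabet of the filter. In each layer we reserve at most $\theta w$ neurons for $h$ and at most $\gamma w$ neurons for *control*. The rest are available for *memory*. Unspecified weights and biases are zero. Constants in width estimates may depend on $\mathcal W$, while constants in depth estimates are absolute.

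**Step 1: Gadgets with weights $0,\pm1$.** A neuron can copy any nonnegative value from the previous layer. Multiplication by an integer $M$, or addition of the constant $M$, is done by summing $|M|$ copies of the value, or of the constant neuron $\operatorname{ReLU}(1)$, with the appropriate sign.

On bits, $\operatorname{ReLU}(1-\sum_i z_i)$ is a NOR gate. So a constant-depth circuit with unbounded fan-in AND, OR and NOT gates, having $M$ inputs and gates in total, takes $O(1)$ layers of width $O(M)$.

If $m$ is an integer and $v\notin(m,m+1)$, then
$$\mathbf 1[v\ge m+1]=\operatorname{ReLU}(v-m)-\operatorname{ReLU}(v-m-1).\tag{5}$$
The parity of $M$ bits with sum $v$ equals $\sum_{m=1}^M(-1)^{m+1}\mathbf 1[v\ge m]$. With shared constant neurons, it takes $O(1)$ layers of width $O(M)$.

**Step 2: Store the table.** Let $c$ be an absolute constant exceeding the total depth of the constant-depth circuits used below. In each of the layers $c,\dots,D-c$, take
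$$G=\lfloor(1-\theta-\gamma)w/k\rfloor$$
blocks of $k$ memory neurons. Write $(g,i)$ for neuron $i$ of block $g$.

An address is a tuple $(\ell,g,i,g')$ with $c\le\ell<D-c$. The word at this address is stored in the $k$ weights from neuron $(g,i)$ of layer $\ell$ to block $g'$ of layer $\ell+1$. Distinct addresses use disjoint weights, so every table can be stored.

Number the values of each of the four fields from $0$, and write them in binary with as few bits as possible. The resulting set $I\subseteq\mathbb F_2^a$ has $|I|\ge2^a/16$ and $a=O(\log N)$. The size of this format is $(D-2c)(Gk)^2\log_2K$.

For large $C_0$, the hypotheses give $k\le\gamma w$, $d\le w$ and $D-2c\ge(1-\gamma)D$. They also give
$$Gk\ge(1-\theta-2\gamma)w\ge(1-\theta)(1-4\gamma)w,\qquad N\le D(w+1)^2\le\frac{Dw^2}{(1-\gamma)^2}.$$
The size is therefore at least
$$(1-\theta)^2(1-4\gamma)^2(1-\gamma)^3\,b\ge(1-\theta)^2(1-11\gamma)\,b.$$
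It remains to compute $h_F^\pm$ for an arbitrary filter in this format.

**Step 3: Compute the address.** Each bit of $Q(x)$ is a parity of at most $d+1$ bits. Membership in $I$ consists of four comparisons with constants, each an OR of $O(a)$ conjunctions. Selecting the first valid candidate takes constant depth and $O(Ja)$ gates.

The control therefore computes $\alpha(x)$, a flag for $\bot$, and $\tau(x)$ in constant depth and width $O(d(j+Ja+r))$. It copies these bits, together with $x_A$, through all later layers.

**Step 4: Read the word.** Let $\Lambda=\lceil\max_{v\in\mathcal W}|v|\rceil$ and $\Gamma=2k\Lambda^2+1$. For each memory layer, the control issues a *command*, consisting of a block index $\hat g$, a mask $o\in\{0,1\}^k$ and a level $v\in\{1,\Lambda\}$. It adds
$$v-\Gamma\big(o_i+\operatorname{dist}(g,\hat g)\big)\tag{6}$$
to the input of neuron $(g,i)$, where $\operatorname{dist}$ is the Hamming distance between binary indices. Call the neuron *open* if $g=\hat g$ and $o_i=0$. Open neurons receive $v$, and all others receive at most $v-\Gamma$.

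If $\alpha(x)=(\ell^*,g^*,i^*,g')$, the commands are as follows.

- In layer $\ell^*$, open only $(g^*,i^*)$, with $v=1$.
- In layer $\ell^*+1$, open the block $g'$, with $v=\Lambda$.
- In every other layer, open nothing, with $v=1$.

If $\alpha(x)=\bot$, the last rule applies to all layers.

Each command is a constant-depth Boolean function of the address. For fixed $g$, $\operatorname{dist}(g,\hat g)$ is a sum of bits of $\hat g$ and of their complements. So (6) can be realized with weights $0,\pm1$ from $\Gamma$ copies of each command bit and of its complement. One command takes width $O(\Gamma(a+k))$ in the $O(1)$ layers preceding its use. Any given layer thus holds only $O(1)$ of these circuits.

We now follow the memory activations when $\alpha(x)\ne\bot$. Write $\omega=T(\alpha(x))$.

- Before layer $\ell^*$, all activations are zero.
- In layer $\ell^*$, neuron $(g^*,i^*)$ equals $1$ and the others are zero.
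- In layer $\ell^*+1$, neuron $(g',i)$ equals $\omega_i+\Lambda\in[0,2\Lambda]$. Every other neuron has input at most $2\Lambda-\Gamma<0$.
- In the next memory layer, if there is one, every input is at most $2k\Lambda^2+1-\Gamma=0$. All activations are zero from then on.

For each $i$, one control neuron per layer accumulates the activations of all the neurons $(g,i)$. Its final value is $\omega_i+\Lambda+\mathbf 1[i=i^*]$. The last term is known from the address, and subtracting it leaves $\omega_i+\Lambda$. If $\alpha(x)=\bot$, we subtract nothing and the value is $0$.

**Step 5: Decode.** Multiply these values by an integer, depending only on $\mathcal W$, that places consecutive possible values of $\omega_i+\Lambda$ at least $2$ apart. Every gap then contains an interval $[m,m+1]$ with $m$ a nonnegative integer, so (5) computes the bits of $\operatorname{enc}\omega$. If $\alpha(x)=\bot$, all these bits are zero.

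Compute $E_\tau(\operatorname{enc}\omega)$ for all $2^r$ tags, using $r2^r$ parities of $O(k)$ bits. The condition $E_{\tau(x)}(\operatorname{enc}\omega)\in V$ is an OR of at most $4^r$ conjunctions, one for each tag and each element of $V$. Combining it with $\alpha(x)\ne\bot$ and $\omega\ne0$ gives $\mathbf 1[x\in F]$. In layer $D$, the control provides
$$f_1=\mathbf 1[x\in F,\ x_A=1],\qquad f_0=\mathbf 1[x\in F,\ x_A=0].$$

**Step 6: Combine with $h$ and count.** Run the network of $h$ in its reserved neurons, padding it with copies up to depth $D-2$. In layer $D-1$, let $z$ be the ReLU of its affine output. In layer $D$, let $z'=\operatorname{ReLU}(1-z)$. Then $1-z'\in[0,1]$, and $1-z'>0$ exactly when $h(x)=1$.

The output $1-z'+f_1-f_0$ is therefore positive exactly when $h_F^+(x)=1$. Exchanging $f_0$ and $f_1$ gives $h_F^-$.

We have $k,\Gamma=O(\gamma^{-4})$, $2^r=O(\gamma^{-6})$ and $r,J=O(\gamma^{-1})$. The total width of the control is
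$$O\big(d(j+Ja+r)+\Gamma(a+k)+rk2^r+4^r\big)=O\big(\gamma^{-12}d\log_2(nN)\big).$$
This is at most $\gamma w$ for large $C_0$. ∎

### F. Proof of Corollary 1

The function $\Delta_b$ is strictly decreasing, and $\Delta_b(s^*)=\epsilon$. By Proposition 1(a) with $b'=b$, one fixed set of at most $\lfloor s^*\rfloor+1$ points gives diameter below $\epsilon$ for every $h$. Taking $b'=(1+\eta)b$ proves the statement about the random audit.

For the lower bound, let $h\equiv0$, so that $\theta=0$ and $\mu(h)=0$. Note that $(1-6\eta)s^*\ge0.8\,b>1$. It thus suffices to show that if $1\le s\le s^*$ and $\operatorname{opt}(h,s)<\epsilon$, then $s\ge(1-6\eta)s^*$.

Lemma 2(a) gives $\Phi_b(s,0)\ge\min\{\Delta_b(s),3/2\}$. Since $\rho s\le\eta$, Theorem 2(a) yields
$$(1-2\eta)\min\{\Delta_b(s),\,3/2\}<\epsilon.$$
As $(1-2\eta)\cdot\frac32>1\ge\epsilon$, it follows that $\Delta_b(s)<\epsilon/(1-2\eta)$.

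Let $f(z)=-\ln(1-z)$, $z_0=\epsilon/2$ and $z_1=z_0/(1-2\eta)\le5/8$. The last inequality says that $s/s^*>f(z_0)/f(z_1)$. On $(0,5/8]$, we have $zf'(z)/f(z)\le1/(1-z)\le3$. Hence
$$\frac{f(z_0)}{f(z_1)}\ge\Big(\frac{z_0}{z_1}\Big)^3=(1-2\eta)^3\ge1-6\eta.$$
No smaller audit set succeeds on $h$, so the bound also holds for randomized audits. ∎

### G. Proof of Theorem 3

**Step 1: The random audit.** Listing the nodes of a tree in preorder shows that $|\mathcal T_L|\le(d+2)^{2L}\le d^{2.5L}$. Apply Proposition 1(a) with $b=2.5L\log_2d$ and $b'=3L\log_2d$. The failure probability is at most $d^{-L}$, and
$$\Delta_{b'}(s)\le\min\{2,\ 4b'\ln2/s\}\le9\min\{1,\ L\log_2d/s\}.$$

**Step 2: Find lightly audited cells.** Fix $S$ with $|S|\le s$. Let $t=\lfloor\log_2(d/4)\rfloor\ge\frac13\log_2d$. Let $m$ be the least integer with $2^m\ge\max\{L,4s/t\}$. The hypotheses give $L\ge24$, $m\le L/4$ and $m\le d/2$.

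We may assume that the tree of $h$ repeats no variable along a path. Truncate it at depth $m$, and extend its shallower leaves to depth $m$ with unused variables. This gives a complete tree whose $2^m$ *cells* are subcubes of equal size.

Call a cell *good* if it lies inside a leaf of $h$ and contains at most $t$ points of $S$. At most $L/4\le2^m/4$ cells fail the first condition, and at most $s/t\le2^m/4$ fail the second. So at least half of the cells are good.

Let $2^p$ be the largest power of two not exceeding $L/8$, so that $1\le p\le m$. By averaging, some subtree with $2^p$ cells contains at least $2^{p-1}$ good cells. Select exactly $2^{p-1}$ of them.

**Step 3: Release half of each selected cell.** A selected cell has at least $d/2>2^t$ free coordinates. By the pigeonhole principle, two of them, say $i$ and $i'$, agree on all audit points in the cell. Let $F$ be the union, over the selected cells, of their halves $\{x_i\ne x_{i'}\}$. Then $F\cap S=\emptyset$. Since $\nu$ is twice the uniform distribution,
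$$\nu(F)=2^{p-1-m}\ge\frac{L}{64\max\{L,4s/t\}}\ge\frac1{768}\min\{1,\ L\log_2d/s\}.$$

**Step 4: Count the leaves.** To compute $h_F^\pm$, start from the tree of $h$. Add at most $m$ splits to reach the chosen subtree, and at most $2^p$ splits to separate its cells. In each selected cell, at most five further splits test $x_i$, $x_{i'}$ and $x_A$. The number of leaves is at most
$$L/4+m+2^p+5\cdot2^{p-1}\le L/2+7L/16<L.$$
Both $h_F^+$ and $h_F^-$ therefore belong to $\mathcal H(h,S)$, and $\mu(h_F^+)-\mu(h_F^-)=\nu(F)$. ∎
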